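\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Wasserstein Tests for Dependent Sequences\\ without Moments, Mixing Rates or a Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yordanov and Hristov derived the null law of the Wasserstein distance between the empirical measures of two stationary trajectories, assuming a central limit theorem in $L^1$. We calibrate this distance without that assumption. For two independent runs of any strongly mixing stationary sequence, the normalized distances obtained by swapping time blocks between the runs have an asymptotically symmetric joint law. The error bound does not depend on the marginal distribution. This gives a test of exact asymptotic level with no moment condition, no mixing rate and no limit law. The test uses an arbitrarily small tolerance, and a counterexample shows that the tolerance cannot be set to zero. For trajectories that share only their marginal law, we prove that Gaussian plug-in critical values are valid for the exact, undiscretized statistic under the Doukhan--Massart--Rio condition.
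\end{abstract}

\section{Introduction}
Two long runs of a stochastic system never have exactly the same empirical distribution. To decide whether they have reached the same steady state, one must know how large a discrepancy chance alone can produce. This is hardest for systems with heavy tails or long memory, where even the order of magnitude of the discrepancy is unknown.

For real observations with empirical measures $\hat\mu_n^{(1)},\hat\mu_n^{(2)}$ and distribution functions $\hat F_n^{(1)},\hat F_n^{(2)}$, we study
\begin{equation}
T_n=\sqrt n\,W_1\bigl(\hat\mu_n^{(1)},\hat\mu_n^{(2)}\bigr)=\sqrt n\int_\R\bigl|\hat F_n^{(1)}(t)-\hat F_n^{(2)}(t)\bigr|\,dt .
\end{equation}
Yordanov and Hristov \cite[Theorem 3]{YH} show that $T_n$ converges in law to $\int|G^{(1)}-G^{(2)}|$, provided that the two empirical processes converge in $L^1(\R)$ to independent Gaussian copies $G^{(1)},G^{(2)}$. They estimate critical values on a fixed grid and leave open a data-driven calibration of $T_n$ itself.

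Convergence in $L^1$ is a substantial restriction. For independent data it requires $\int\sqrt{F(1-F)}<\infty$, which is stronger than a finite variance. With only a finite variance, a divergent centering can be needed \cite{BGM}. For dependent data, the closest results are those of Dedecker and Merlev\`ede \cite{DM17,DM23}, whose condition strengthens this integral condition and forces the dependence coefficients to be summable. General resampling theory does not remove the restriction. The subsampling theorem of Politis and Romano \cite{PR} assumes a limit law, and the sign-change tests of Canay, Romano and Shaikh \cite{CRS} assume that the block statistics converge to a symmetric limit. Under absolute regularity one can couple separated blocks with independent ones \cite{Berbee}. Under strong mixing such a coupling can fail in infinite dimension \cite{Dehling}.

Our main result, Theorem~\ref{thm:main}, dispenses with the limit theorem. It applies to two runs of any strongly mixing sequence, including sequences with infinite mean and sequences with non-summable correlations. It gives a feasible test whose level converges uniformly over all marginal laws. The sign-change scheme is of the type used in \cite{CRS}. The new ingredient is a decoupling inequality for $L^1$ norms that is free of dimension and scale, built on the Hilbert-space covariance inequality of Dehling and Philipp \cite{DP}. Our second result, Theorem~\ref{thm:plug}, allows the two trajectories to have different dynamics and to depend on each other. Under a finite-variance condition it validates Gaussian plug-in critical values for $T_n$, even when $T_n$ is not tight. This answers the calibration question of \cite[Remark 3]{YH} for positive definite lag windows.

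Section 2.1 proves the symmetry theorem, Section 2.2 derives the test, and Section 2.3 treats the plug-in method. Section 3 shows that the test needs its tolerance. Section 4 concludes, and the appendix proves a Gaussian comparison lemma.

\section{Main Results}
Throughout, $(X_k^{(1)},X_k^{(2)})_{k\in\mathbb Z}$ is strictly stationary in $\R^2$, with marginal laws $\mu^{(1)},\mu^{(2)}$. For functions, $\|\cdot\|$ is the $L^1$ norm. Put
\[
Y_k(t)=\ind\{X_k^{(1)}\le t\}-\ind\{X_k^{(2)}\le t\}.
\]
Then $\|Y_k\|=|X_k^{(1)}-X_k^{(2)}|<\infty$ and $T_n=n^{-1/2}\|\sum_{k=1}^nY_k\|$. For two $\sigma$-fields let
\[
a(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\PP(A\cap B)-\PP(A)\PP(B)|\le\tfrac14 .
\]
Let $a(g)$ be this coefficient between the pairs with $k\le0$ and those with $k\ge g$. Strong mixing means $a(g)\to0$. We use the conventions $0/0=0$ and $1/\log(1/0)=0$.

\subsection{Asymptotic Symmetry of the Pairwise Distance}
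Call the trajectories \emph{exchangeable} if the processes $(X^{(1)},X^{(2)})$ and $(X^{(2)},X^{(1)})$ have the same law. Two independent runs of one stationary system are exchangeable, and their $a(g)$ is at most twice the coefficient of a single run \cite{Bradley}.

\begin{definition}[Swap profile]
Fix $K\ge2$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_K$ whose lengths differ by at most one, and set $B_r=\sum_{k\in I_r}Y_k$. Let $\cE=\{e\in\{-1,1\}^K:e_1=1\}$. This is a group under coordinatewise multiplication, with $d=2^{K-1}$ elements and identity $\iota=(1,\dots,1)$. The swap profile is $R=(R_e)_{e\in\cE}\in[0,1]^d$, where
\begin{equation}
R_e=\frac1{D_n}\Bigl\|\sum_{r=1}^Ke_rB_r\Bigr\|,\qquad
D_n=\sum_{r=1}^K\|B_r\|+n^{-3/4}\sum_{k=1}^n\|Y_k\|.
\end{equation}
\end{definition}

The numerator of $R_e$ is $n$ times the Wasserstein distance between the two samples after the blocks with $e_r=-1$ have been swapped. In particular $R_\iota=\sqrt n\,T_n/D_n$. Swaps do not change $D_n$.

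\begin{theorem}[Asymptotic symmetry of the two-sample Wasserstein distance]\label{thm:main}
Suppose the trajectories are exchangeable. There is a constant $C_K$, depending only on $K$, such that for all $n\ge K$, $g\ge1$, $e'\in\cE$, and all $h:[0,1]^d\to\R$ that are $1$-Lipschitz for the maximum norm,
\begin{equation}\label{eq:main}
\bigl|\E h\bigl((R_e)_e\bigr)-\E h\bigl((R_{ee'})_e\bigr)\bigr|
\le C_K\Bigl(\frac1{\log(1/a(g))}+\frac g{n^{1/4}}\Bigr).
\end{equation}
\end{theorem}

Write $\Delta_n$ for the right side with $g=\lceil n^{1/8}\rceil$. Then $\Delta_n\to0$ for every strongly mixing sequence.

The proof uses two lemmas and the following inequality \cite{DP}. If $u,v$ take values in the unit ball of a separable Hilbert space and are measurable for $\mathcal A,\mathcal B$ respectively, then
\begin{equation}\label{eq:DP}
|\E\langle u,v\rangle-\langle\E u,\E v\rangle|\le15\,a(\mathcal A,\mathcal B).
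\end{equation}
Without moments, the blocks need not have a common deterministic scale. The first lemma lets us insert a ratio of random scales in \eqref{eq:DP}.

\begin{lemma}[Covariance inequality with random scales]\label{lem:scale}
Let $u,v$ be as in \eqref{eq:DP}, and let $s,s'>0$ be measurable for $\mathcal A,\mathcal B$ respectively. Let $(\tilde v,\tilde s')$ be a copy of $(v,s')$ independent of $(u,s)$. If $\psi$ is absolutely continuous on $[0,1]$, with $|\psi(0)|\le1$ and $\int|\psi'|\le2$, then
\[
\Bigl|\E\,\psi\Bigl(\frac s{s+s'}\Bigr)\langle u,v\rangle-\E\,\psi\Bigl(\frac s{s+\tilde s'}\Bigr)\langle u,\tilde v\rangle\Bigr|\le C\sqrt{a(\mathcal A,\mathcal B)}
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $a=a(\mathcal A,\mathcal B)$; we may assume $a>0$. We have
\[
\psi\Bigl(\frac s{s+s'}\Bigr)=\psi(0)+\int_0^1\psi'(z)\ind\{(1-z)s>zs'\}\,dz .
\]
The constant term is covered by \eqref{eq:DP}. After rescaling $s$ and $s'$, it remains to prove the bound with $\ind\{s>s'\}$ in place of $\psi$.

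Cut the line at the quantiles of $s$ of orders $1/N,\dots,(N-1)/N$. This gives at most $N$ singleton cells and at most $N$ open cells, and $s$ lies in each open cell with probability at most $1/N$. Unless $s$ and $s'$ lie in the same open cell,
\[
\ind\{s>s'\}=\sum_{\text{cells }I}\ind\{s\in I\}\,\ind\{s'\text{ lies in a cell to the left of }I\}.
\]
The exceptional event has probability at most $1/N$ for $(s,\tilde s')$, and hence at most $1/N+Na$ for $(s,s')$. Apply \eqref{eq:DP} to each summand, absorbing the indicators into $u$ and $v$. The total error is at most $31Na+2/N$. Take $N=\lceil a^{-1/2}\rceil$.
\end{proof}

\begin{lemma}[Decoupling of $L^1$ norms]\label{lem:dec}
Let $\cE$ be any finite set, and let $L^1(m)$ be separable with $m$ $\sigma$-finite. For $r=1,\dots,K$, let $\Theta_r=((y_{r,e})_{e\in\cE},s_r)$ be random, with $y_{r,e}\in L^1(m)$ and $\|y_{r,e}\|\le s_r<\infty$. Suppose that
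\[
a\bigl(\sigma(\Theta_1,\dots,\Theta_{r-1}),\sigma(\Theta_r)\bigr)\le a\le\tfrac14,\qquad r\ge2.
\]
Put $R_e=\|\sum_ry_{r,e}\|/\sum_rs_r$. Define $\tilde R$ in the same way from mutually independent copies $\tilde\Theta_r$ of the $\Theta_r$. Then, for every $1$-Lipschitz $h$,
\[
|\E h(R)-\E h(\tilde R)|\le C_{K,|\cE|}/\log(1/a).
\]
\end{lemma}

\begin{proof}
By adding a constant to each $s_r$ and letting it decrease to zero, we may assume $s_r>0$. We first show that every monomial $P$ of degree $l$, with coefficient one, satisfies
\begin{equation}\label{eq:mom}
|\E P(R)-\E P(\tilde R)|\le CK4^l\sqrt a .
\end{equation}
We use the classical embedding of $L^1$ into a Hilbert space. Let $\phi(x)\in L^2(m\otimes dz)$ be the indicator of $\{(t,z):z\text{ lies between }0\text{ and }x(t)\}$. Then $|\phi(x)|^2=\|x\|$ and $|\phi(x)-\phi(y)|^2=\|x-y\|$.

Take the copies independent of the originals, and replace $\Theta_K,\Theta_{K-1},\dots,\Theta_2$ by their copies in this order. When replacing $\Theta_r$, condition on the copies already inserted. Let $x_e$ and $s$ be the sums of the vectors and of the scales of all blocks other than $r$. They are now functions of $\Theta_1,\dots,\Theta_{r-1}$, and $\|x_e\|\le s$. With $\theta=s/(s+s_r)$,
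\[
\frac{\|x_e+y_{r,e}\|}{s+s_r}
=\theta\,\frac{\|x_e\|}s+(1-\theta)\frac{\|y_{r,e}\|}{s_r}
-2\sqrt{\theta(1-\theta)}\,\Bigl\langle\frac{\phi(x_e)}{\sqrt s},\frac{\phi(-y_{r,e})}{\sqrt{s_r}}\Bigr\rangle .
\]
A product of inner products is an inner product of tensors. Hence $P$ expands into terms
\[
\theta^i(1-\theta)^j\langle u,v\rangle,\qquad i,j\in\{0,\tfrac12,1,\dots\},
\]
with coefficients of total absolute value at most $4^l$. Here $|u|,|v|\le1$, $u$ depends on $\Theta_1,\dots,\Theta_{r-1}$, and $v$ depends on $\Theta_r$. The function $\theta^i(1-\theta)^j$ is absolutely continuous and unimodal with values in $[0,1]$, so Lemma~\ref{lem:scale} applies. Summing over the replacements proves \eqref{eq:mom}.

Now assume $h(0)=0$, and let constants depend on $K$ and $|\cE|$. By Jackson's theorem, $h$ is uniformly within $C/N$ of a polynomial of degree at most $N$ in each variable. This polynomial is bounded by $C$ on the unit cube. Expanding it in shifted Chebyshev polynomials shows that its monomial coefficients have total absolute value at most $C^N$. Thus \eqref{eq:mom} gives
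\[
|\E h(R)-\E h(\tilde R)|\le C/N+C^N\sqrt a .
\]
Take $N=\lfloor c\log(1/a)\rfloor$ with $c>0$ small. If this integer is zero, the claim follows from $|h(R)-h(\tilde R)|\le1$. If $a=0$, the blocks are already independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lfloor n/(2K)\rfloor$. We may assume $g\le m$, since otherwise \eqref{eq:main} is trivial for $C_K\ge2K$. Delete the first $g$ indices from each of $I_2,\dots,I_K$. Write $I_r^\circ$ for the remaining blocks, and put
\[
B_r^\circ=\sum_{k\in I_r^\circ}Y_k,\qquad
s_r=\|B_r^\circ\|+n^{-3/4}\sum_{k\in I_r^\circ}\|Y_k\|,\qquad
R_e^\circ=\frac{\|\sum_re_rB_r^\circ\|}{\sum_rs_r}.
\]
Let $\Xi$ be the sum of $\|Y_k\|$ over the deleted indices. Deletion changes each numerator by at most $\Xi$ and the denominator by at most $2\Xi$. Since $R_e^\circ\le1$,
\begin{equation}\label{eq:trim}
\max_e|R_e-R_e^\circ|\le\frac{3\Xi}{D_n}\le3n^{3/4}\frac{\Xi}{\sum_{k=1}^n\|Y_k\|}.
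\end{equation}

To bound the last ratio without moments, set $\varphi_k=\|Y_k\|/\sum_{|l-k|\le m}\|Y_l\|$. For $0\le k\le m$ the denominator is at least $\sum_{l=0}^m\|Y_l\|$, so $\sum_{k=0}^m\varphi_k\le1$. By stationarity, $\E\varphi_k\le1/(m+1)\le2K/n$. Every deleted $k$ satisfies $[k-m,k+m]\subset[1,n]$. Hence the expectation of \eqref{eq:trim} is at most $6K^2gn^{-1/4}$.

Apply Lemma~\ref{lem:dec} to $R^\circ$, with $y_{r,e}=e_rB_r^\circ$ and $a=a(g)$. By exchangeability, $(B_r^\circ,s_r)$ and $(-B_r^\circ,s_r)$ have the same law. For independent blocks it follows that $(\tilde R_{ee'})_e$ and $(\tilde R_e)_e$ have the same law. Comparing both expectations in \eqref{eq:main} with $\E h(\tilde R)$ completes the proof.
\end{proof}

\subsection{Pairwise Testing without Moment or Rate Conditions}

\begin{definition}[Block-swap Wasserstein test]\label{def:test}
Choose a tolerance $\eta>0$. Let $(U_e)_{e\in\cE}$ be independent uniform variables on $[0,1]$, independent of the data. Define
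\[
P_n=\frac1d\#\{e:R_e+\eta U_e\ge R_\iota+\eta U_\iota\},\qquad
P_n^+=\frac1d\#\{e:R_e+\eta\ge R_\iota\}.
\]
The randomized test rejects when $P_n\le\alpha$. The nonrandomized test rejects when $P_n^+\le\alpha$.
\end{definition}

\begin{proposition}[Coverage under $H_0$]\label{prop:level}
For exchangeable trajectories and every $\alpha\in(0,1)$,
\begin{equation}
\Bigl|\PP(P_n\le\alpha)-\frac{\lfloor\alpha d\rfloor}d\Bigr|\le\frac{d\Delta_n}\eta,
\qquad \PP(P_n^+\le\alpha)\le\alpha+\frac{d\Delta_n}\eta .
\end{equation}
\end{proposition}

\begin{proof}
Let $h(x)$ be the probability that $P_n\le\alpha$ when the profile equals $x$. The laws of $x+\eta U$ and $x'+\eta U$ are at total variation distance at most $\sum_e|x_e-x'_e|/\eta$. So $h$ is $(d/\eta)$-Lipschitz.

The number $h((x_{ee'})_e)$ is the probability that coordinate $e'$ is among the $\lfloor\alpha d\rfloor$ largest coordinates of $x+\eta U$. There are almost surely no ties, so $\sum_{e'}h((x_{ee'})_e)=\lfloor\alpha d\rfloor$. Averaging \eqref{eq:main} over $e'$ gives the first bound. The second follows from $P_n^+\ge P_n$.
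\end{proof}

Thus, if $\alpha d$ is an integer, the randomized test has exact asymptotic level $\alpha$ for every strongly mixing sequence and every fixed $\eta>0$. No nondegeneracy or no-atom condition is needed. The convergence is uniform over any class whose mixing coefficients tend to zero uniformly, whatever the marginal laws. If $a(g)=O(g^{-c})$ for some $c>0$, then $\Delta_n=O(1/\log n)$, so one may let $\eta=\eta_n\to0$ as long as $\eta_n\log n\to\infty$.

\begin{proposition}[Power under fixed alternatives]
Suppose each trajectory is ergodic with a finite mean, and $\mu^{(1)}\ne\mu^{(2)}$. If $\alpha\ge1/d$ and $\limsup\eta_n<2/K$, both tests reject with probability tending to one.
\end{proposition}

\begin{proof}
Let $F^{(i)}$ be the distribution function of $\mu^{(i)}$. By the ergodic theorem and stationarity, the empirical measure of each block converges in $W_1$ in probability. So $B_r/n\to(F^{(1)}-F^{(2)})/K$ in $L^1$, in probability. Also $n^{-7/4}\sum_k\|Y_k\|\to0$ in mean. Therefore $R_e\to|\sum_re_r|/K$ in probability. This limit is $1$ for $e=\iota$ and at most $1-2/K$ otherwise. Hence $P_n=P_n^+=1/d$ with probability tending to one.
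\end{proof}

\begin{remark}[Vector observations]
Only the $L^1$ structure was used in Theorem~\ref{thm:main} and Proposition~\ref{prop:level}. For observations in $\R^q$, take
$Y_k(v,t)=\ind\{v\cdot X_k^{(1)}\le t\}-\ind\{v\cdot X_k^{(2)}\le t\}$ in $L^1(S^{q-1}\times\R)$.
Both results then hold for the sliced $W_1$ distance, with constants independent of $q$.
\end{remark}

\subsection{Plug-In Calibration without a Fixed Grid}
We now drop exchangeability and test only $H_0:\mu^{(1)}=\mu^{(2)}$. Let $V_k=Y_k-\E Y_k$, and let $\E_k$ denote conditional expectation given both trajectories up to time $k$. Assume there are a constant $C_0$ and a nonincreasing sequence $(b_k)_{k\ge0}$, with $b_0=1$, such that for $l,m\ge k\ge1$ and all $s,t$,
\begin{equation}\label{eq:dep}
\E|\E_0V_l(t)|\le C_0b_k,\qquad
\E\bigl|\E_0[V_l(s)V_m(t)]-\E[V_l(s)V_m(t)]\bigr|\le C_0b_k .
\end{equation}
This is a two-point coefficient of the kind used in \cite{DM17}. One can always take $b_k=a(k)$ for $k\ge1$. Put $H(t)=1$ for $0\le t<1$ and $H(t)=\PP(\max_i|X_0^{(i)}|>t)$ for $t\ge1$. We assume
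\begin{equation}\label{eq:DMR}
\int_0^\infty tS(t)\,dt<\infty,\qquad S(t):=\sum_{k\ge0}\min\{b_k,H(t)\}.
\end{equation}
This is the Doukhan--Massart--Rio condition for the scalar central limit theorem \cite{DMR}. For independent data it is a finite variance. The $L^1$ limit theorem of \cite{DM17} needs only the first bound in \eqref{eq:dep}, but it requires the stronger integrability $\int_0^\infty\sqrt S<\infty$.

Let $\gamma_i(s,t)=\E V_0(s)V_i(t)$ and $\Gamma=\sum_{i\in\mathbb Z}\gamma_i$. Set $p=p_n=\min\{k\ge1:b_k\le k/n\}$.

\begin{definition}[Plug-in critical value]
Let $\kappa$ be a real, Lipschitz, positive definite function supported in $[-1,1]$, with $\kappa(0)=1$. An example is the Newey--West window $(1-|x|)_+$. With $\hat Y_k=Y_k-n^{-1}\sum_{l=1}^nY_l$, put
\[
\hat\Gamma_n(s,t)=\frac1n\sum_{k,l=1}^n\kappa\Bigl(\frac{k-l}{L_n}\Bigr)\hat Y_k(s)\hat Y_l(t).
\]
Given the data, let $\hat G_n$ be centered Gaussian with covariance $\hat\Gamma_n$. Let $\hat q_{n,1-\alpha}$ be the conditional $(1-\alpha)$-quantile of
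\[
\hat Z_n=\|\hat G_n\|=\sum_{j=1}^{2n-1}(u_{j+1}-u_j)|\hat G_n(u_j)|,
\]
where $u_1\le\dots\le u_{2n}$ are the pooled observations.
\end{definition}

The last identity is exact, because the $\hat Y_k$ are step functions on this grid. Positive definiteness of $\kappa$ ensures that $\hat\Gamma_n$ is a covariance. The flat-top windows of \cite{YH} do not have this property.

\begin{theorem}[Validity of plug-in calibration for the exact statistic]\label{thm:plug}
Assume \eqref{eq:dep}, \eqref{eq:DMR}, $\Gamma\not\equiv0$, and
\[
\min\{\sqrt n,\;p_n\log^2n\}\le L_n\le n/\log n .
\]
Under $H_0$,
\begin{equation}\label{eq:boot}
\sup_x\bigl|\PP(\hat Z_n\le x\mid\mathrm{data})-\PP(T_n\le x)\bigr|\xrightarrow{\PP}0,
\qquad \PP(T_n>\hat q_{n,1-\alpha})\to\alpha .
\end{equation}
If $\mu^{(1)}\ne\mu^{(2)}$, the rejection probability tends to one.
\end{theorem}

In particular, $L_n=\sqrt n$ always works. Before the proof we fix the relevant scales. From here on, $\lesssim$ hides constants that do not depend on $n$. Let $Q(u)=\inf\{t\ge0:H(t)\le u\}$, and put
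\[
u=\frac pn,\quad \tau=Q(u),\quad J=[-\tau,\tau],\quad
\varepsilon^2=\sum_{k\ge0}\int_0^{b_k\wedge u}Q^2,\quad A=\int_J\sqrt{S(|t|)}\,dt .
\]
We have $\sum_k\int_0^{b_k}Q^2=2\int_0^\infty tS(t)\,dt<\infty$. Hence $\sum b_k<\infty$, $u\to0$ and $\varepsilon\to0$. For large $n$, also $\tau\ge1$ and $A\ge1$.

For $k<p$ we have $b_k\ge u/2$, so $p\int_0^{u/2}Q^2\le\varepsilon^2$. Moreover $\int_\tau^\infty H\le2\int_0^{u/2}Q$, and $b_k\le u$ for $k\ge p$. Monotonicity of $Q$ and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:scales}
\frac{p\tau}{\sqrt n}\le\sqrt2\,\varepsilon,\qquad
\sqrt n\int_\tau^\infty H\le\sqrt2\,\varepsilon,\qquad
\tau^2\sum_{k\ge p}b_k\le\varepsilon^2 .
\end{equation}
Since $S$ is nonincreasing, \eqref{eq:DMR} gives the first bound below. The other two follow from Cauchy--Schwarz on $[M,\tau]$, with $M=1$ and with $M$ arbitrarily large:
\begin{equation}\label{eq:A}
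S(t)\lesssim(1+t)^{-2},\qquad A^2\lesssim\log(1+\tau),\qquad A^2=o(\log n).
\end{equation}
Finally, $|V_k|\le2$ and $\E|V_k(t)|\le4H(|t|)$ for almost every $t$. So, for $s,t$ outside a null set,
\begin{equation}\label{eq:gamma}
|\gamma_i(s,t)|\lesssim\min\{b_{|i|},H(|s|\vee|t|)\},\qquad |\Gamma(s,t)|\lesssim S(|s|\vee|t|).
\end{equation}
The kernel $\Gamma$ is bounded, positive semidefinite and, by dominated convergence, right-continuous. Let $G$ be a jointly measurable centered Gaussian process with this covariance. Its paths need not be integrable on $\R$. Write $\|x\|_B=\int_B|x|$.

\begin{lemma}[Weighted Gaussian comparison]\label{lem:gauss}
Let $w_1,\dots,w_n$ be random vectors in $\R^2$, independent of the data, with $\E|w_k|^3\lesssim1$ and $\E|w_k-w_l|^2\le\omega^2$ for $|k-l|<p$. Let $G_k$ be independent copies of $G$, independent of everything else. Put
\[
(U^1,U^2)=n^{-1/2}\sum_kw_kV_k,\qquad (\tilde U^1,\tilde U^2)=n^{-1/2}\sum_kw_kG_k .
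\]
If $f\in C^3(\R^2)$ and its partial derivatives up to order three are bounded by one, then
\[
\bigl|\E f(\|U^1\|,\|U^2\|)-\E f(\|\tilde U^1\|_J,\|\tilde U^2\|_J)\bigr|\lesssim\varepsilon^{1/3}+A\sqrt\omega .
\]
\end{lemma}

The lemma is proved in Appendix A.

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
\emph{Step 1: the Gaussian functional.} For a bounded Borel set $B$, the Gaussian Poincar\'e inequality \cite{Bog} gives
\[
\operatorname{Var}\|G\|_B\le\sup_{|h|\le1}\operatorname{Var}\int_BhG\le\iint_{B^2}|\Gamma| .
\]
By \eqref{eq:gamma}, $v:=\iint_{\R^2}|\Gamma|<\infty$. Hence $\|G\|_{[-M,M]}-\E\|G\|_{[-M,M]}$ converges in $L^2$ to some $Z$ as $M\to\infty$. Every $t$ with $H(|t|)>0$ eventually lies in $J$, and $\Gamma(t,t)=0$ at almost every other $t$. So $\|G\|_J-c_n\to Z$ in $L^2$, where $c_n=\E\|G\|_J\lesssim A$.

We claim that $Z$ has a continuous distribution function. Distribution functions of Gaussian norms are log-concave \cite{Bog}, and this passes to weak limits. So an atom is possible only at the lower endpoint of the support.

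If $\int\E|G|<\infty$, then $Z=\|G\|-\E\|G\|$, and the support of $\|G\|$ starts at zero. There is no atom there, since right-continuity gives $\Gamma(t,t)>0$ on an interval.

If $\int\E|G|=\infty$, we use Royen's inequality \cite{Royen}: closed symmetric convex sets are nonnegatively correlated under a centered Gaussian law. Apply it to the events $\{\|G\|_{[-M,M]}\le1\}$ and $\{\|G\|_B\le\E\|G\|_B+2\sqrt v\}$, where $B=\{M<|t|\le M'\}$. Using Chebyshev's inequality and letting $M'\to\infty$ gives
\[
\PP\bigl(Z\le1+2\sqrt v-\E\|G\|_{[-M,M]}\bigr)\ge\tfrac34\,\PP(\|G\|_{[-M,M]}\le1)>0 .
\]
Thus the support is unbounded below, and the claim holds in both cases.

\emph{Step 2: the plug-in law.} We use the multiplier representation of the dependent wild bootstrap \cite{Shao}, and two replicates as in \cite{BK}. Let $\xi^1,\xi^2$ be independent centered Gaussian sequences with covariance $\kappa((k-l)/L_n)$, independent of the data. Set $w_k^j=\xi_k^j-n^{-1}\sum_l\xi_l^j$. Then $U^1,U^2$ are conditionally independent copies of $\hat G_n$.

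Since $\kappa$ is Lipschitz, we may take $\omega^2\lesssim p/L_n$. If $L_n\ge p\log^2n$, then $A^4\omega^2\to0$ by \eqref{eq:A}. If $L_n\ge\sqrt n$, then $A^4\omega^2\lesssim p\tau/\sqrt n\to0$. So the bound in Lemma~\ref{lem:gauss} tends to zero.

Given the weights, $(\tilde U^1,\tilde U^2)^\top$ has the law of $\Omega^{1/2}(G_1,G_2)^\top$, where $\Omega=n^{-1}\sum_kw_kw_k^\top$. The variances of $n^{-1}\sum_k\xi_k^i\xi_k^j$ and $n^{-1}\sum_k\xi_k^j$ are $O(L_n/n)$. Therefore
\[
\E|\Omega^{1/2}-I|\le\E|\Omega-I|\lesssim\sqrt{L_n/n}.
\]
Replacing $\Omega$ by $I$ thus changes the norms on $J$ by $O(A\sqrt{L_n/n})=o(1)$ in mean.

Let $f$ be bounded with three bounded continuous derivatives. Apply the lemma to fixed multiples of $f(x-c_n)$ and of $f(x-c_n)f(y-c_n)$. The first two moments of $\E[f(\hat Z_n-c_n)\mid\mathrm{data}]$ then converge to $\E f(Z)$ and $(\E f(Z))^2$. So the conditional law of $\hat Z_n-c_n$ converges weakly, in probability, to that of $Z$.

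\emph{Step 3: level and power.} Under $H_0$ we have $V_k=Y_k$. The lemma with $w_k=(1,0)$ shows that $T_n-c_n$ converges in law to $Z$. By Step 1 and P\'olya's theorem, both distribution functions converge uniformly, which gives the first part of \eqref{eq:boot}.

For small $\delta>0$, choose $x_\pm$ with $\PP(Z\le x_\pm)=1-\alpha\pm\delta$. With probability tending to one, $x_-\le\hat q_{n,1-\alpha}-c_n\le x_+$. Letting $\delta\downarrow0$ gives the level.

Steps 1 and 2 did not use $H_0$, so $\hat q_{n,1-\alpha}=O_\PP(\sqrt{\log n})$ under alternatives too. On the other hand, $T_n/\sqrt n\to W_1(\mu^{(1)},\mu^{(2)})$ in probability. Indeed, $\E|n^{-1}\sum_kV_k(t)|$ tends to zero by \eqref{eq:gamma} and is dominated by $4H(|t|)$.
\end{proof}

\section{Necessity of the Tolerance}
One might expect the ordinary sign-change test, which is Definition~\ref{def:test} with $\eta=0$, to be valid under strong mixing. It is not: many weak correlations, placed at different heights in the tail, can add up.

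\begin{proposition}[Failure at zero tolerance]
For every $K\ge2$ there is a stationary strongly mixing sequence such that, for two independent copies,
\[
\limsup_{n\to\infty}\PP(R_\iota>R_e\text{ for all }e\ne\iota)=1 .
\]
\end{proposition}

\begin{proof}
\emph{The model.} We divide the levels $\ell=1,2,\dots$ into consecutive finite stages $\mathcal L_1,\mathcal L_2,\dots$. Stage $s$ has a sample size $n_s$ and an amplitude $\lambda_s$. Take the following independent objects:
\begin{itemize}
\item i.i.d.\ labels $N_k$ with $\PP(N_k=\ell)=\pi_\ell$ for $\ell\ge1$ and the remaining mass at $0$;
\item i.i.d.\ standard normal variables $z_k$;
\item for each $\ell\in\mathcal L_s$, a centered stationary Gaussian sequence $\zeta^\ell$ with covariance $\exp(-|k|/n_s)$.
\end{itemize}
For $\ell\in\mathcal L_s$ put $\beta_\ell=s^{-1}(\pi_\ell n_s)^{-1/2}$ and $x_{\ell+1}=x_\ell+\lambda_s(\pi_\ell n_s)^{-1/2}$, starting from $x_1=0$. If $N_k=0$, set $X_k=0$. If $N_k=\ell\ge1$, set $X_k=x_{\ell+1}$ when $z_k+\beta_\ell\zeta_k^\ell>0$, and $X_k=x_\ell$ otherwise.

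We choose the parameters stage by stage, with $1=n_0<n_1<\cdots$ and $\sum_{\ell\in\mathcal L_s}\pi_\ell\le2^{-s}/n_{s-1}$. At $n=n_s$, a label from a later stage appears in either sample with probability at most $2^{1-s}$. In analysing stage $s$ we may therefore replace such labels by $0$.

\emph{The statistic.} For $\ell\in\mathcal L_s$ and $n=n_s$, let $\chi_\ell=(\pi_\ell n)^{-1/2}(B_r(x_\ell))_{r\le K}$. The numerator of $R_e$ is
\[
\lambda_s\sum_{\ell\in\mathcal L_s}|e\cdot\chi_\ell|
\]
plus a contribution from earlier stages, which lies in $[0,n_sx_{\min\mathcal L_s}]$.

Given the sequences $\zeta$, the observations are independent, and
\[
\PP(X_k>x_\ell\mid\zeta)=\sum_{\ell'\in\mathcal L_s,\,\ell'>\ell}\pi_{\ell'}
+\pi_\ell\Bigl(\tfrac12+c\beta_\ell\zeta_k^\ell+O(|\beta_\ell\zeta_k^\ell|^3)\Bigr),
\]
where $c$ is the standard normal density at zero. Let $n_s\to\infty$ with the $\pi_\ell$ fixed. By the conditional central limit theorem, $(\chi_\ell)_{\ell\in\mathcal L_s}$ converges to the sum of two independent centered Gaussian vectors. The first is sampling noise. The second consists of $c/s$ times the differences, between the two runs, of the limits of $n^{-1}\sum_{k\in I_r}\zeta_k^\ell$.

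Next let the $\pi_\ell$ and the ratios $\pi_{\ell+1}/\pi_\ell$ within the stage tend to zero. The noise covariance tends to $K^{-1}I$. In this iterated limit the $\chi_\ell$ are i.i.d.\ $\mathcal N(0,K^{-1}I+\Sigma_s)$, where
\[
\Sigma_s(r,r')=\frac{2c^2}{s^2}\int_{(r-1)/K}^{r/K}\int_{(r'-1)/K}^{r'/K}\exp(-|x-y|)\,dx\,dy>0 .
\]
So $\E|e\cdot\chi_\ell|$ is strictly largest at $e=\iota$. By the law of large numbers we can first choose $|\mathcal L_s|$ so that, under the limiting law,
\[
\sum_{\ell\in\mathcal L_s}|\iota\cdot\chi_\ell|>1+\max_{e\ne\iota}\sum_{\ell\in\mathcal L_s}|e\cdot\chi_\ell|
\]
has probability greater than $1-1/s$. This event is open. We can therefore choose the $\pi_\ell$ so that the same probability bound holds for all large $n_s$. After fixing $n_s$ as below, take $\lambda_s>n_sx_{\min\mathcal L_s}$. The probability in the statement then tends to one along $(n_s)$.

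\emph{Mixing.} Given the labels, the families $(z_k+\beta_\ell\zeta_k^\ell:N_k=\ell)$ are Gaussian and independent across $\ell$. Within one family, let $\Pi$ be a linear combination of terms with $k\le0$, and $\Pi'$ one of terms with $k\ge g\ge1$. Then
\[
\operatorname{Cov}(\Pi,\Pi')=\exp(-g/n_s)\operatorname{Cov}(\Pi,\zeta_0^\ell)\operatorname{Cov}(\zeta_g^\ell,\Pi').
\]
The variance of $\Pi$ is at least the sum of its squared coefficients. Hence the absolute correlation is at most $\exp(-g/n_s)M_\ell$, where
\[
M_\ell^2=\beta_\ell^2\sum_{k\le0}\exp(2k/n_s)\ind\{N_k=\ell\}.
\]
As $n_s\to\infty$, $M_\ell^2\to1/(2s^2)$ in probability. Fix $n_s$ so large that also $\PP(\max_{\ell\in\mathcal L_s}M_\ell>1/s)\le2^{-s}$.

For jointly Gaussian families, the strong mixing coefficient is at most the largest correlation between linear combinations \cite{KR}. So, given the labels, the coefficient of $X$ at lag $g$ is at most
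\[
1\wedge\sup_s\Bigl(\exp(-g/n_s)\max_{\ell\in\mathcal L_s}M_\ell\Bigr).
\]
By Borel--Cantelli this tends to zero almost surely as $g\to\infty$. Given the labels, the probability of a past event depends only on $(N_k)_{k\le0}$, and that of a future event only on $(N_k)_{k\ge g}$. These two conditional probabilities are therefore independent. So the unconditional coefficient is at most the expectation of the last display, which tends to zero.
\end{proof}

\section{Conclusion}
For two runs of one system, strong mixing alone suffices to calibrate the pairwise Wasserstein distance, provided an arbitrarily small tolerance is allowed. The error in the level has a bound that is the same for all marginal laws. When the runs share only their marginal law, Gaussian plug-in calibration is valid under \eqref{eq:dep} and \eqref{eq:DMR}, with no discretization error. We do not claim that the logarithmic rate in Theorem~\ref{thm:main} is sharp, and the constant $C_K$ given by the proof grows quickly with $K$. The finite-sample choice of $K$ and $\eta$ has not been studied here.

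\section*{Appendix A. Proof of Lemma~\ref{lem:gauss}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
We follow Rio's form of the Lindeberg method \cite{Rio}, after smoothing the absolute value at a scale that depends on $t$. Put $\eta=\varepsilon^{1/3}+A\sqrt\omega$; this is unrelated to the tolerance of Section 2.2. We may assume that $\eta<1$ and that $n$ is large.

\medskip\noindent\emph{Step 1: truncation and smoothing.}
By \eqref{eq:scales}, restricting the norms to $J$ costs $O(\varepsilon)$. Define
\[
\delta(t)=\eta\Bigl(\tau^{-1/3}|t|^{-2/3}+\frac{\sqrt{S(|t|)}}A\Bigr),\qquad
N(x)=\int_J\sqrt{x(t)^2+\delta(t)^2}\,dt .
\]
Then $\delta\ge\eta/\tau$ on $J$, and $0\le N(x)-\|x\|_J\le\int_J\delta=7\eta$. It therefore suffices to compare expectations of $\Phi(x)=f(N(x^1),N(x^2))$, for $x\in L^3(J;\R^2)$.

The first three derivatives of $x\mapsto\sqrt{x^2+\delta^2}$ are bounded by $1$, $1/\delta$ and $3/\delta^2$. Thus $\Phi$ is $C^3$ on finite-dimensional affine subspaces, and the chain rule gives, for $r\le3$,
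\begin{equation}\label{eq:rep}
D^r\Phi(z)[x_1,\dots,x_r]=\int_{J^r}M_r(z;\mathbf t)[x_1(t_1),\dots,x_r(t_r)]\,\nu_r(d\mathbf t).
\end{equation}
Here the $M_r$ are multilinear forms on $\R^2$, bounded by an absolute constant, and $M_2(z;s,t)[x,y]=M_2(z;t,s)[y,x]$. The measure $\nu_1$ is Lebesgue measure, and
\begin{align*}
\int h\,d\nu_2&=\iint h+\int\frac{h(t,t)}{\delta(t)}\,dt,\\
\int h\,d\nu_3&=\iiint h+\iint\frac{h(s,t,t)+h(t,s,t)+h(t,t,s)}{\delta(t)}\,ds\,dt+\int\frac{h(t,t,t)}{\delta(t)^2}\,dt .
\end{align*}
Write $|\mathbf t|=\max_j|t_j|$. From \eqref{eq:A} and the two terms of $\delta$ we get
\[
\int_J\frac{S(|t|)}{\delta(t)}dt\le\frac{A^2}\eta,\qquad
\int_J\frac{dt}{|t|\delta(t)}\lesssim\frac\tau\eta,\qquad
\int_J\frac{S(|t|)}{\delta(t)^2}dt\lesssim\frac\tau{\eta^2}.
\]
We also have $\int_{J^2}S(|\mathbf t|)d\mathbf t\lesssim1$, $\int_{J^3}S(|\mathbf t|)d\mathbf t\lesssim\tau$, $\int S(|s|\vee|t|)\,ds\lesssim1/|t|$ and $A^3\lesssim\tau$. Consequently
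\begin{gather}
\nu_2(J^2)\lesssim\frac{\tau^2}\eta,\qquad \int S(|\mathbf t|)\,d\nu_2\lesssim\frac{A^2}\eta,\label{eq:nu2}\\
\int S(|\mathbf t|)\,d\nu_3+\int\prod_{j=1}^3\sqrt{S(|t_j|)}\,d\nu_3\lesssim\frac\tau{\eta^2}.\label{eq:nu3}
\end{gather}
The one-dimensional marginals of $\nu_r$ are absolutely continuous, so bounds valid for almost every $t$ suffice.

\medskip\noindent\emph{Step 2: telescoping.}
We condition on the weights, and average over them in each error bound. Set $w_k=0$ for $k\le0$, and put
\[
Z_k=\frac{w_kV_k}{\sqrt n},\quad \tilde Z_k=\frac{w_kG_k}{\sqrt n},\quad
U_k=\sum_{l\le k}Z_l,\quad \Phi_k(x)=\E\,\Phi\Bigl(x+\sum_{l=k+1}^n\tilde Z_l\Bigr).
\]
Each $\Phi_k$ satisfies \eqref{eq:rep} with the same bounds. The difference to be estimated is
\[
\sum_{k=1}^n\E\bigl[\Phi_k(U_{k-1}+Z_k)-\Phi_k(U_{k-1}+\tilde Z_k)\bigr].
\]
Let $\Psi_k=D^2\Phi_k(U_{k-2p})$, and let $\bar M_k$ be the expectation of its kernel in \eqref{eq:rep}. Put $\varrho_k(t)=\sum_{l=k-2p+1}^k|Z_l(t)|$. All error totals below are summed over $k$.

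\medskip\noindent\emph{Step 3: the data increment.}
Use Taylor's formula and telescope $D\Phi_k(U_{k-1})$ back to $U_{k-p}$:
\begin{align*}
\Phi_k(U_k)-\Phi_k(U_{k-1})={}&D\Phi_k(U_{k-p})[Z_k]
+\int_0^1(1-\theta)D^2\Phi_k(U_{k-1}+\theta Z_k)[Z_k,Z_k]\,d\theta\\
&+\sum_{i=1}^{p-1}\int_0^1D^2\Phi_k(U_{k-i-1}+\theta Z_{k-i})[Z_{k-i},Z_k]\,d\theta .
\end{align*}
By \eqref{eq:dep} and $b_p\le p/n$, the first term contributes $O(\sqrt n\,\tau b_p)=O(\varepsilon)$ in expectation.

In the term of lag $i$, including $i=0$, replace the last argument by $\E_{k-i}Z_k$. This does not change the expectation. Each base point differs pointwise from $U_{k-2p}$ by at most $\varrho_k$. Replacing the second derivative by $\Psi_k$ therefore costs at most a constant times
\[
\int\E\bigl[\varrho_k(t_1)\,|Z_{k-i}(t_2)|\,|\E_{k-i}Z_k(t_3)|\bigr]\,d\nu_3 .
\]
In the next product each factor is bounded by $2$, so we may keep whichever has the smallest mean:
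\[
\E\bigl[|V_l(t_1)|\,|V_{k-i}(t_2)|\,|\E_{k-i}V_k(t_3)|\bigr]\lesssim\min\{b_i,H(|\mathbf t|)\}.
\]
Sum over $i$, over the $2p$ values of $l$, and over $k$. By \eqref{eq:nu3} the total is $O(p\tau/(\sqrt n\,\eta^2))=O(\varepsilon/\eta^2)$.

Next, $\E\Psi_k[Z_{k-i},\E_{k-i}Z_k]=\E\Psi_k[Z_{k-i},Z_k]$. Both time indices exceed $k-2p$ by at least $p$. By \eqref{eq:dep} and \eqref{eq:nu2}, we may replace $V_{k-i}(s)V_k(t)$ by $\gamma_i(s,t)$ at total cost $O(pb_p\tau^2/\eta)=O(\varepsilon^2/\eta)$. What remains of the expected increment is
\begin{equation}\label{eq:data}
\frac1n\int\Bigl(\tfrac12\bar M_k[w_k,w_k]\gamma_0+\sum_{i=1}^{p-1}\bar M_k[w_{k-i},w_k]\gamma_i\Bigr)d\nu_2 .
\end{equation}

\medskip\noindent\emph{Step 4: the Gaussian increment.}
The variable $\tilde Z_k$ is centered and independent of the data. So $\E[\Phi_k(U_{k-1}+\tilde Z_k)-\Phi_k(U_{k-1})]$ equals $\frac12\E\Psi_k[\tilde Z_k,\tilde Z_k]$, with an error of at most a constant times
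\[
\int\E\bigl[(\varrho_k(t_1)+|\tilde Z_k(t_1)|)\,|\tilde Z_k(t_2)|\,|\tilde Z_k(t_3)|\bigr]\,d\nu_3 .
\]
Both $\E|V_l(t)|$ and $(\E|G(t)|^3)^{1/3}$ are $O(\sqrt{S(|t|)})$. By \eqref{eq:nu3} the total error is again $O(\varepsilon/\eta^2)$. By the symmetry of $\bar M_k$ and the identity $\gamma_{-i}(s,t)=\gamma_i(t,s)$,
\begin{equation}\label{eq:gaussinc}
\tfrac12\E\Psi_k[\tilde Z_k,\tilde Z_k]=\frac1n\int\bar M_k[w_k,w_k]\Bigl(\tfrac12\gamma_0+\sum_{i\ge1}\gamma_i\Bigr)d\nu_2 .
\end{equation}

\medskip\noindent\emph{Step 5: comparison of \eqref{eq:data} and \eqref{eq:gaussinc}.}
The lags $i\ge p$ contribute $O(\eta^{-1}\tau^2\sum_{i\ge p}b_i)=O(\varepsilon^2/\eta)$. For $i<p$, the quantity $\E[|w_k|\,|w_k-w_{k-i}|]$ is $O(\omega)$ if $k\ge p$ and $O(1)$ otherwise. By \eqref{eq:gamma} and \eqref{eq:nu2}, these lags contribute at most a constant times
\[
\Bigl(\omega+\frac pn\Bigr)\frac{A^2}\eta\lesssim\eta+\frac\varepsilon\eta .
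\]
The sum of all errors is $O(\eta+\varepsilon/\eta^2)$. Since $\varepsilon\le\eta^3$, this is $O(\eta)$. \qed

\end{document}
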